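# A Short Proof of the Critical β-Scale for Posterior Collapse in Dirichlet β-VAEs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Dirichlet β-VAE with a symmetric prior and a linear Gaussian decoder, posterior collapse changes from a saddle to a strict local minimum at an explicit value $\beta_c$ found by Doutsas and Figliuzzi. We give a short, self-contained proof of their theorem under the same hypotheses. The excess loss over collapse is exactly a nonnegative cost minus a bilinear gain. Near collapse, the cost agrees with a positive quadratic form up to a small relative error, and the ratio of the gain to that form has supremum $\sqrt{\beta_c/\beta}$. Every case of the theorem follows from these two facts. The argument also shows that the minimality statement needs no restriction on the size of the decoder.

## 1 Introduction

A variational autoencoder is trained by balancing reconstruction error against the KL divergence from its posterior to its prior (Kingma and Welling, 2014). The β-VAE gives the second term a weight $\beta$ (Higgins et al., 2017). If this weight is too large, the posterior can coincide with the prior for every input, a state called posterior collapse.

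For Gaussian latent variables, the onset of collapse is governed by the spectrum of the data covariance. This was shown for linear models by Lucas et al. (2019) and Wang and Ziyin (2022), and through a stability analysis of nonlinear models by Li et al. (2026). Related critical values occur in deterministic annealing (Rose et al., 1990) and in the information bottleneck, where Wu et al. (2019) study them through an extremal ratio.

For Dirichlet latent variables (Joo et al., 2020), Doutsas and Figliuzzi (2026a, Theorem 2) proved that local stability changes at

$$\beta_c=\frac{\lambda_{\max}(\Sigma)}{\sigma^2}\,\frac{Ka+1}{Ka^2\psi_1(a)}. \tag{1}$$

Here $\Sigma$ is the data covariance, $\sigma^2$ the decoder variance, $\mathrm{Dir}(a\mathbf 1)$ the prior on $K$ coordinates, and $\psi_1$ the trigamma function. They later extended the result to many latent families and likelihoods (Doutsas and Figliuzzi, 2026b, Theorem 3.2 and Corollary 3.3). Both proofs expand the whole loss along paths in function space, eliminate the decoder from the resulting quadratic form, and bound the remainder uniformly over directions.

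This paper reaches the Dirichlet theorem by separating the loss before approximating it. The only term of indefinite sign is already bilinear, so it needs no approximation. The other terms are averages of nonnegative functions of finitely many variables, and a *relative* error bound on such functions survives averaging. One estimate therefore gives both the Hessian and the uniform control needed for a local minimum. Section 2 states the theorem, and Appendix A contains the complete proof.

## 2 The collapse threshold as a ratio of gain to cost

**Problem setup.** Fix $K\ge2$ and $a,\sigma,\beta>0$. Let $Y\in\mathbb R^D$ satisfy $\mathbb E\|Y\|^2<\infty$. Write $\bar y=\mathbb E[Y]$, $\tilde Y=Y-\bar y$ and $\Sigma=\mathrm{Cov}(Y)$, and assume $\lambda:=\lambda_{\max}(\Sigma)>0$. The simplex $\Delta^{K-1}$ has barycenter $m_0=\mathbf 1/K$ and tangent space $\mathcal T=\mathbf 1^\perp$, with orthogonal projector $P_T=I_K-\mathbf 1\mathbf 1^\top/K$.

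**Dirichlet β-VAE.** The prior is $p=\mathrm{Dir}(a\mathbf 1)$. We describe a Dirichlet law by the offsets $\eta\in\mathcal T$ and $\xi\in\mathbb R$ of its mean and total concentration from those of $p$:

$$q_{\eta,\xi}=\mathrm{Dir}\big((Ka+\xi)(m_0+\eta)\big).$$

An encoder is a pair of measurable functions $\eta(Y),\xi(Y)$, giving the posterior $q_Y=q_{\eta(Y),\xi(Y)}$. With decoder $\mathcal N(Wz+b,\sigma^2I_D)$, the loss is

$$\mathcal L_\beta=\mathbb E_Y\left[\frac{\mathbb E_{z\sim q_Y}\|Y-Wz-b\|^2}{2\sigma^2}+\beta\,\mathrm{KL}(q_Y\|p)\right]. \tag{2}$$

**Collapse regime.** On the simplex $P_Tz=z-m_0$, so

$$Wz+b=\bar y+u+Az,\qquad A:=WP_T,\qquad u:=Wm_0+b-\bar y. \tag{3}$$

The loss is thus a function of $h=(A,u,\eta,\xi)$, where $A\mathbf 1=0$. The point $h=0$ represents the whole collapsed manifold

$$\mathcal M_{\rm coll}=\{q_Y\equiv p,\ W=c\mathbf 1^\top,\ b=\bar y-c\ :\ c\in\mathbb R^D\}.$$

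Passing to $(A,u)$ is exactly the tangent projection of decoder perturbations in the original theorem.

**Admissible perturbations.** We call $h$ admissible if $A\mathbf 1=0$ and $\eta,\xi$ are essentially bounded. These are the directions for which $th$ defines a valid encoder for all small $t$ of either sign. Set

$$\|h\|^2=\|A\|_F^2+\|u\|^2+\|\eta\|_{L^2}^2+\|\xi\|_{L^2}^2,\qquad r(h)=\|\eta\|_{L^\infty}+\|\xi\|_{L^\infty}.$$

As in the original theorem, neighborhoods of collapse refer to the norm $\|A\|_F+\|u\|+r(h)$.

**Theorem 1** (Collapse threshold, after Doutsas and Figliuzzi, 2026a). *There is a quadratic form $\mathcal Q_\beta$ such that*

$$\mathcal L_\beta(th)=\mathcal L_\beta(0)-t^2\mathcal Q_\beta(h)+o(t^2)$$

*for each admissible $h$. In particular, collapse is stationary. With $\beta_c$ as in (1):*

1. *For $\beta<\beta_c$, the form $\mathcal Q_\beta$ takes both signs, so collapse is a saddle.*
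2. *For $\beta>\beta_c$, there are $c_\beta,r_0>0$ such that every admissible $h$ satisfies $-\mathcal Q_\beta(h)\ge2c_\beta\|h\|^2$, and*
$$\mathcal L_\beta(h)-\mathcal L_\beta(0)\ge c_\beta\|h\|^2\qquad\text{whenever } r(h)\le r_0.$$
*Thus $-\mathcal Q_\beta$ is coercive and collapse is a strict local minimum.*
3. *For $\beta=\beta_c$, the form $-\mathcal Q_\beta$ is nonnegative but not coercive, so the second-order test is inconclusive.*

Part 2 is slightly stronger than the original statement, because $A$ and $u$ need not be small.

*Proof sketch.* Define

$$v=\frac1{K(Ka+1)},\qquad \kappa=K^2a^2\psi_1(a),\qquad \tau=\frac{\psi_1(a)}K-\psi_1(Ka). \tag{4}$$

These constants are positive, and $\beta_c=\lambda/(\sigma^2v\kappa)$. Define the quadratic *cost* and the *gain* by

$$C(h)=\frac{\|u\|^2+v\|A\|_F^2}{2\sigma^2}+\frac\beta2\Big(\kappa\|\eta\|_{L^2}^2+\tau\|\xi\|_{L^2}^2\Big),\qquad G(h)=\frac{\mathbb E[\tilde Y^\top A\,\eta(Y)]}{\sigma^2}. \tag{5}$$

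Expanding the square in (2) leaves $-G$ and two nonnegative terms. Comparing those terms with $C$ gives, uniformly as $r(h)\to0$,

$$\mathcal L_\beta(h)-\mathcal L_\beta(0)=(1+o(1))\,C(h)-G(h). \tag{6}$$

The Cauchy–Schwarz inequality, which is sharp along the first principal component, gives

$$\sup_{h\ne0}\frac{G(h)}{C(h)}=\rho:=\sqrt{\beta_c/\beta}. \tag{7}$$

The three cases are $\rho>1$, $\rho<1$ and $\rho=1$. Appendix A proves each step. □

**Relation to the earlier proofs.** Table 1 lists the steps that are removed or shortened. We retain three ideas of Doutsas and Figliuzzi (2026a): the tangent projection, the Cauchy–Schwarz and AM–GM bounds on the gain, and the truncated principal component as a test direction. Writing an exponential-family KL divergence as a Bregman divergence is classical (see Banerjee et al., 2005). So is measuring growth in $L^2$ on an $L^\infty$ neighborhood (Ioffe, 1979). Our contribution is the reduction to (6) and (7), and the direct derivation of (6) from an exact identity.

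Table 1: Steps in the three proofs. The 2026b proof covers a much larger class of models.

| Step | Doutsas and Figliuzzi (2026a) | Doutsas and Figliuzzi (2026b) | This paper |
|---|---|---|---|
| Hessian | Pathwise expansion, integral remainder, dominated convergence | Pathwise expansion, envelope for the density and two derivatives | Exact identity and Lemma 1 |
| Uniform remainder | Further KL and reconstruction estimates | Further estimate under four regularity hypotheses | No further step |
| Positive KL curvature | Polygamma ratio inequality | Hypothesis to be checked for each family | One series comparison |
| Optimization over the decoder | Completion of a matrix square | The same, with a pseudoinverse | Not needed |

## 3 Numerical check

The constants in (5) can be compared with the finite-difference curvatures in Doutsas and Figliuzzi (2026a, Table 8), where $K=20$, $a=1$ and $\beta_c=9.3034$. Their perturbations of the Dirichlet parameter have unit $L^2$ norm and are proportional to the first principal component. For a pure concentration perturbation, $2(C-G)=\beta K\tau$. For a pure mean perturbation with the best decoder, $2(C-G)=\psi_1(a)(\beta-\beta_c)$. Table 2 shows the agreement. The proof does not rely on this check.

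Table 2: Values of $2(C-G)$ and the published estimates at step size $0.005$.

| $\beta/\beta_c$ | Mean, formula | Mean, published | Concentration, formula | Concentration, published |
|---|---|---|---|---|
| 0.5 | −7.65 | −7.65 | 2.88 | 2.88 |
| 1 | 0 | 0.001 | 5.76 | 5.76 |
| 2 | 15.3 | 15.3 | 11.5 | 11.5 |

## 4 Limitations

The exact identity behind (6) uses the squared-error loss and the affine decoder, so the proof does not cover the other likelihoods of Doutsas and Figliuzzi (2026b). The result remains local in the encoder. Like the original theorem, it does not decide whether collapse is a local minimum at $\beta=\beta_c$.

## 5 Conclusion

The stability of Dirichlet collapse reduces to comparing a bilinear gain with a positive cost. Isolating the gain first confines all approximation to a finite-dimensional statement that does not involve the data. The ratio $\beta_c/\beta$ then has a direct meaning: it is the square of the supremum of gain over cost.

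## A Complete proofs

### A.1 Dirichlet preliminaries

We use only the following textbook formulas. The law $\mathrm{Dir}(\gamma)$ has density $e^{-\Lambda(\gamma)}\prod_kz_k^{\gamma_k-1}$, where $\Lambda(\gamma)=\sum_k\log\Gamma(\gamma_k)-\log\Gamma(\mathbf 1^\top\gamma)$. With $s=\mathbf 1^\top\gamma$ and $m=\gamma/s$,

$$\mathbb E[z]=m,\qquad \mathrm{Cov}(z)=\frac{\mathrm{Diag}(m)-mm^\top}{s+1},\qquad \mathbb E[\log z]=\nabla\Lambda(\gamma).$$

In particular, $\mathrm{Cov}_p(z)=vP_T$. The trigamma function is $\psi_1(x)=(\log\Gamma)''(x)=\sum_{n\ge0}(x+n)^{-2}$.

Clearly $v,\kappa>0$. Grouping the series in blocks of $K\ge2$ terms gives $\tau>0$:

$$\psi_1(Ka)=\sum_{n\ge0}\sum_{j=0}^{K-1}\frac1{(Ka+Kn+j)^2}<\sum_{n\ge0}\frac K{(Ka+Kn)^2}=\frac{\psi_1(a)}K.$$

Hence $C(h)$ lies between two positive constant multiples of $\|h\|^2$.

**Lemma 1** (Relative approximation). *As $(\eta,\xi)\to0$ in the finite-dimensional space $\mathcal T\times\mathbb R$,*

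$$\mathbb E_{z\sim q_{\eta,\xi}}\|u+Az\|^2=(1+o(1))\big(\|u\|^2+v\|A\|_F^2\big), \tag{8}$$

$$2\,\mathrm{KL}(q_{\eta,\xi}\|p)=(1+o(1))\big(\kappa\|\eta\|^2+\tau\xi^2\big). \tag{9}$$

*The estimate (8) is uniform over all $u$ and all $A$ with $A\mathbf 1=0$.*

*Proof.* Both estimates use the same fact. If symmetric matrices $M$ tend to a positive definite $M_0$, then $x^\top Mx=(1+o(1))\,x^\top M_0x$ uniformly in $x$, since the relative error is at most $\|M-M_0\|_{\rm op}/\lambda_{\min}(M_0)$.

The left side of (8) is a quadratic form in $(A,u)$ on the subspace $A\mathbf 1=0$. Its coefficients are moments of $q_{\eta,\xi}$ of order at most two, so they are continuous in $(\eta,\xi)$. At $(\eta,\xi)=0$ it equals

$$\|u+Am_0\|^2+v\,\mathrm{tr}(AP_TA^\top)=\|u\|^2+v\|A\|_F^2,$$

which is positive definite. This proves (8).

For (9), the parameter of $q_{\eta,\xi}$ is $\gamma=a\mathbf 1+\delta$, where $\delta=(Ka+\xi)\eta+\xi m_0$. Taking the expectation of the log density ratio and applying Taylor's theorem at $\gamma$ gives

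$$\mathrm{KL}(q_{\eta,\xi}\|p)=\Lambda(\gamma-\delta)-\Lambda(\gamma)+\delta^\top\nabla\Lambda(\gamma)=\tfrac12\,\delta^\top\nabla^2\Lambda(\zeta)\,\delta$$

for some $\zeta$ on the segment from $a\mathbf 1$ to $\gamma$. As $(\eta,\xi)\to0$, the matrix $\nabla^2\Lambda(\zeta)$ tends to

$$\nabla^2\Lambda(a\mathbf 1)=\psi_1(a)I_K-\psi_1(Ka)\mathbf 1\mathbf 1^\top=\psi_1(a)P_T+\tau\mathbf 1\mathbf 1^\top,$$

which is positive definite. Since $P_T\delta=(Ka+\xi)\eta$ and $\mathbf 1^\top\delta=\xi$,

$$2\,\mathrm{KL}(q_{\eta,\xi}\|p)=(1+o(1))\big(\psi_1(a)(Ka+\xi)^2\|\eta\|^2+\tau\xi^2\big).$$

Finally $\psi_1(a)(Ka+\xi)^2\to\kappa>0$, which proves (9). □

### A.2 Proof of Theorem 1

**Splitting the loss.** By (3), $Y-Wz-b=\tilde Y-(u+Az)$. Expand the square in (2), and use $\mathbb E[\tilde Y]=0$ and $\mathbb E_{z\sim q_Y}[Az]=A\eta(Y)$. As $\mathcal L_\beta(0)=\mathbb E\|\tilde Y\|^2/(2\sigma^2)$, we obtain the exact identity

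$$\mathcal L_\beta(h)-\mathcal L_\beta(0)=\mathbb E_Y\left[\frac{\mathbb E_{z\sim q_Y}\|u+Az\|^2}{2\sigma^2}+\beta\,\mathrm{KL}(q_Y\|p)\right]-G(h).$$

Fix $\varepsilon\in(0,1)$. By Lemma 1, there is $r_\varepsilon>0$ such that, if $r(h)\le r_\varepsilon$, the bracket lies almost surely between $1-\varepsilon$ and $1+\varepsilon$ times

$$\frac{\|u\|^2+v\|A\|_F^2}{2\sigma^2}+\frac\beta2\big(\kappa\|\eta(Y)\|^2+\tau\xi(Y)^2\big).$$

This quantity has expectation $C(h)$. We have proved (6) in the precise form

$$\big|\mathcal L_\beta(h)-\mathcal L_\beta(0)-C(h)+G(h)\big|\le\varepsilon\,C(h)\qquad\text{whenever } r(h)\le r_\varepsilon. \tag{10}$$

Both $C$ and $G$ are quadratic forms. Applying (10) to $th$ as $t\to0$ therefore gives the stated expansion, with $\mathcal Q_\beta=G-C$.

**The ratio of gain to cost.** We have $\mathbb E\|A^\top\tilde Y\|^2=\mathrm{tr}(A^\top\Sigma A)\le\lambda\|A\|_F^2$. The Cauchy–Schwarz and AM–GM inequalities give, respectively,

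$$G(h)\le\frac{\sqrt\lambda}{\sigma^2}\,\|A\|_F\|\eta\|_{L^2},\qquad C(h)\ge\frac{\sqrt{\beta v\kappa}}{\sigma}\,\|A\|_F\|\eta\|_{L^2}.$$

Since $\rho^2=\lambda/(\sigma^2\beta v\kappa)$, it follows that $G\le\rho\,C$.

For sharpness, take unit vectors $e\in\mathbb R^D$ and $w\in\mathcal T$ with $\Sigma e=\lambda e$. Let $X=e^\top\tilde Y$ and $X_n=X\,1_{\{|X|\le n\}}$. Then $\lambda_n:=\mathbb E[X_n^2]=\mathbb E[XX_n]$ increases to $\lambda$. The direction

$$h_n=\big(\sigma^2\beta\kappa\rho\;ew^\top,\ 0,\ X_nw,\ 0\big)$$

is admissible and nonzero, and (5) gives

$$G(h_n)=\beta\kappa\rho\,\lambda_n,\qquad C(h_n)=\tfrac12\beta\kappa(\lambda+\lambda_n).$$

Thus $G(h_n)/C(h_n)\to\rho$, which proves (7).

**The three regimes.** Recall that $C(h)$ is comparable to $\|h\|^2$.

1. If $\beta<\beta_c$, then $\rho>1$, so $\mathcal Q_\beta(h_n)>0$ for large $n$. Also $\mathcal Q_\beta(0,u,0,0)=-\|u\|^2/(2\sigma^2)<0$ for $u\neq0$. Near collapse, the loss decreases along the first direction and increases along the second.
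2. If $\beta>\beta_c$, then $\rho<1$ and $-\mathcal Q_\beta\ge(1-\rho)C$, which is coercivity. Taking $\varepsilon=(1-\rho)/2$ in (10) gives $\mathcal L_\beta(h)-\mathcal L_\beta(0)\ge\frac{1-\rho}2\,C(h)$ whenever $r(h)\le r_\varepsilon$.
3. If $\beta=\beta_c$, then $\rho=1$. Hence $-\mathcal Q_\beta\ge0$, while $\mathcal Q_\beta(h_n)/C(h_n)\to0$ rules out coercivity. □
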